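# A Half-Activity Law for Feature Competition in Threshold-Linear Models of Color Vision

Claude

*Autonomous unpublished manuscript*

## Abstract

Many neurons of the primary visual cortex are tuned to hue and to other features at once. We ask when a recurrent network of such cells carries several features together, and when it carries only one. We extend the threshold-linear hue model of Burstein, Reid, Thomas, and Cowan to cells with several independent, symmetrically distributed preferences, with additive connectivity and enough uniform inhibition to bound the activity. The preference distributions must satisfy two shape conditions. These hold, for example, for two rings (hue and orientation) together with any number of uniformly distributed scalar features.

We prove that, for arbitrary gains away from the Turing threshold, every spontaneous steady state carrying two or more features is unstable if more than half of the cells fire. At equal gains, the single-feature states are the only stable states between the Turing threshold and exactly twice that threshold, and they are all unstable beyond it. For two features, once either gain exceeds twice the threshold, every stimulus has a response that attracts all trajectories outside an explicit exceptional set. This response is unique up to rotation of unstimulated features. The main shape condition, a decreasing Stein kernel, cannot be dropped.

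## I. Introduction

Whether the visual cortex processes color separately from form is a long-standing question. The classical account assigns them to different streams [1], whereas imaging finds many V1 cells tuned to both hue and orientation [2]. Single-cell tuning cannot settle the matter. Jointly tuned cells share one threshold and one pool of inhibition, so their recurrent interactions may allow the features to coexist or may force them to compete.

Burstein, Reid, Thomas, and Cowan [3] modeled hue tuning by a threshold-linear network related to the orientation ring model [4]. They found a Turing threshold above which the network generates a hue without any stimulus. They identified the separation of color from brightness, orientation, and spatial frequency as a central question, but assumed that separation in their model.

Here we remove the assumption. For the preference distributions specified in Sec. II, the threshold itself separates the features: **no stable spontaneous state in which more than half of the cells fire carries more than one feature** (Theorem 1). At equal gains, the single-feature states lose stability at exactly twice the Turing threshold (Theorem 2). Beyond that point, a two-feature network has a unique attracting response to every stimulus, up to symmetry (Theorem 3).

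The closest earlier work is that of Romani and Tsodyks [5], who studied networks storing two ring maps and found states localized in both. Our model with two rings and equal gains corresponds to their uncorrelated case, and we claim no priority for the states of that case. In associative memories, binary patterns produce stable mixtures [6,7], while Roudi and Treves [8] found that *symmetric* mixtures are almost never stable with threshold-linear units. Theorem 1 concerns all mixtures, with unequal amplitudes, gains, and distributions, so it cannot rely on a symmetry between features. Color hallucinations in cortical space have been studied by bifurcation methods [9].

The mechanism is related to the use of kurtosis in source separation [10] and to moment comparisons for sums of uniform variables [11]. Our main tool is an inequality for sums of independent, differently distributed variables (Lemma 2). We derive it from the triangle inequality and Prékopa's theorem [12] in one case, and from a trace estimate in the other.

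## II. Model

A cell is labeled by its preferences $\xi=(\xi_1,\dots,\xi_n)$, where $\xi_i\in\mathbb R^{d_i}$. We write $\langle Z\rangle$ for the population average and $\langle Z;E\rangle=\langle Z\,1_E\rangle$. In units of the membrane time constant, the firing rate obeys

$$
\partial_t a(\xi,t)=-a+h_+,\qquad h_+=\max(h,0), \tag{1}
$$

with nonnegative, square-integrable initial activity.

### A. Feedforward Input and Recurrent Interactions

The input is

$$
h=b+\sum_i c_i\cdot\xi_i-\gamma\langle a\rangle+\sum_i\kappa_i\,\xi_i\cdot\langle\xi_i a\rangle . \tag{2}
$$

Here $c_i$ is the stimulus for feature $i$, $\kappa_i$ is its recurrent gain, $\gamma$ is the uniform inhibition, and $b$ is the resting drive above threshold. For $n=1$ and $\xi_1=\sqrt2(\cos\theta,\sin\theta)$, this is the model of [3], with

$$
\kappa_1=\pi\beta J_1,\qquad \gamma=-2\pi\beta J_0,\qquad b=-\beta T .
$$

The components of $c_1$ are then proportional to the two cone-opponent signals, and the Turing threshold is $\kappa_1=1$.

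Throughout, we assume $b,\gamma,\kappa_i>0$, $\kappa_i\ne1$, and

$$
\gamma>\gamma_c:=\sup_{a\ge0,\ \langle a\rangle=1}\Big\{\sum_i\kappa_i|\langle\xi_i a\rangle|^2-\langle a^2\rangle\Big\}. \tag{3}
$$

This is the copositivity condition of [13]. The number $\gamma_c$ is finite for bounded preferences and does not depend on $b$ or $c$. Condition (3) is automatic when all $\kappa_i\le2$ (Appendix A).

### B. Feature Preferences

The $\xi_i$ are independent and bounded, and the law of each is invariant under orthogonal transformations. Let $X_i$ be the component of $\xi_i$ along a unit vector. We assume that $\langle X_i^2\rangle=1$ and that $X_i$ has a density $f_i$ which is continuous and positive on $(-L_i,L_i)$ and zero outside.

The *Stein kernel* [14] of $X_i$ is the even function

$$
\sigma_i(x)=\frac1{f_i(x)}\int_x^{L_i}y f_i(y)\,dy .
$$

Integration by parts gives, for Lipschitz $\phi$,

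$$
\langle X_i\phi(X_i)\rangle=\langle\sigma_i(X_i)\phi'(X_i)\rangle,\qquad\text{and so}\qquad \langle\sigma_i\rangle=1. \tag{4}
$$

We call a density *bell-shaped* if it equals $\mu((|x|,\infty))$, where $\mu$ is either a point mass or a measure with a log-concave density on $(0,\infty)$. Unless stated otherwise, we assume the following two conditions.

**(A)** For some $\varepsilon>0$, each function $\sigma_i(x)+\varepsilon x^2$ is nonincreasing on $[0,L_i)$.

**(B)** Either **(B1)** every $f_i$ is log-concave, or **(B2)** all but at most two of the $f_i$ are bell-shaped.

Condition (B) is vacuous for $n=2$. A density proportional to $(L^2-x^2)^\nu$, with $\nu>-1$, has $\sigma=(L^2-x^2)/(2\nu+2)$ and satisfies (A). It is log-concave for $\nu\ge0$, and bell-shaped for $\nu=0$ or $\nu\ge1$. A ring has $\nu=-1/2$. A uniform interval has $\nu=0$, as does the sphere used for orientation and spatial frequency in [15]. Thus hue, orientation, and any number of uniform scalar features satisfy (A) and (B2).

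## III. Results

### A. Evolution of Network Activity

Set

$$
q=\gamma\langle a\rangle-b,\qquad \rho_i=c_i+\kappa_i\langle\xi_i a\rangle,\qquad r_i=|\rho_i|.
$$

Taking $X_i$ along $\rho_i$, we have $h=S-q$, where $S=\sum_iY_i$ and $Y_i=r_iX_i$. We say that feature $i$ is *expressed* if $r_i>0$. We also put $\ell_i=r_iL_i$ and $\ell=\sum_i\ell_i$.

The active fraction and its weighted versions are

$$
p=\Pr(S>q),\qquad p_i=\langle\sigma_i(X_i);S>q\rangle . \tag{5}
$$

Note that $p_i=p$ if $r_i=0$. Orthogonal invariance and (4) give $\langle\xi_ih_+\rangle=p_i\rho_i$. Hence

$$
\dot q=-q-b+\gamma\langle h_+\rangle,\qquad \dot\rho_i=-(1-\kappa_ip_i)\rho_i+c_i. \tag{6}
$$

This vector field is globally Lipschitz, and it is $C^1$ away from $(q,\rho)=0$. If $(q,\rho)$ converges, then so does $a$, by (1). Below, "stable" means Lyapunov stable for (6), and "almost every" refers to Lebesgue measure in $(q,\rho)$.

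We call a trajectory *regular* if $\rho_i(0)\notin\{-\lambda c_i:\lambda\ge0\}$ for every $i$. When all $d_i\ge2$, almost every trajectory is regular.

**Lemma 1.** *Every trajectory is bounded, and its limit set is a connected set of steady states. On a regular trajectory, no $\rho_i$ vanishes in finite time. The direction of $\rho_i$ is constant if $c_i=0$, and otherwise converges exponentially to $c_i/|c_i|$.*

The proof is in Appendix A. The other features therefore never bias the limiting hue, and any competition must involve the amplitudes $r_i$.

Let $e_i=c_i/|c_i|$, or any unit vector if $c_i=0$. The subspace $\rho_i\in\mathbb Re_i$ is invariant, and we call the restriction of (6) to it the *amplitude system*. A steady state is *aligned* if $\rho_i=r_ie_i$ for all $i$.

### B. Steady-State Solutions

An aligned steady state satisfies

$$
(1-\kappa_ip_i)r_i=|c_i|,\qquad \gamma\langle h_+\rangle=q+b. \tag{7}
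$$

It has $q<\ell$, since $h_+\equiv0$ would give $\langle h\rangle=-q=b>0$.

The number $p_i$ is the probability that $S>q$ when $f_i$ is replaced by $\sigma_if_i$, which is an even probability density with the same support. For $\rho\ne0$, therefore, both $p-\frac12$ and $p_i-\frac12$ have the sign of $-q$.

Now let $c=0$. There is one *uniform* state, with $\rho=0$ and $p=1$. In any other steady state, each expressed feature satisfies $\kappa_ip_i=1$. Consequently $\kappa_i>1$, $|q|<\ell$, and

$$
\operatorname{sgn}\big(p-\tfrac12\big)=-\operatorname{sgn}q=\operatorname{sgn}(2-\kappa_i). \tag{8}
$$

Conversely, suppose that $(q,r)$, with $r\neq0$, solves $\kappa_ip_i=1$ for all expressed $i$. Then $a=h_+$ satisfies

$$
\sum_i\kappa_i|\langle\xi_ia\rangle|^2-\langle a^2\rangle=q\langle a\rangle,
$$

so (3) gives $\gamma\langle h_+\rangle>q$. Exactly one positive multiple of $(q,r)$ then solves (7).

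In particular, each feature with $\kappa_i>1$ has exactly one *pure* state, up to orthogonal transformations, in which it alone is expressed. The active fraction of this state is $P_i=\Pr(X_i>u)$, where $u$ solves $\langle\sigma_i;X_i>u\rangle=1/\kappa_i$. The difference $P_i-1/\kappa_i=\langle1-\sigma_i;X_i>u\rangle$ is odd in $u$. It is positive for $0<u<L_i$, because $1-\sigma_i$ has mean zero and increases strictly with $|x|$. Thus

$$
\operatorname{sgn}(\kappa_iP_i-1)=\operatorname{sgn}(\kappa_i-2). \tag{9}
$$

### C. Stability Analysis

At an aligned steady state, the Jacobian of the amplitude system is $-I+DB$, where

$$
D=\operatorname{diag}(-\gamma,\kappa_1,\dots,\kappa_n),\qquad B=\langle\eta\eta^T;S>q\rangle,\qquad \eta=(-1,X_1,\dots,X_n).
$$

Its eigenvalues are real, since $B$ is positive semidefinite. Eliminating the first component of an eigenvector shows that, for $\lambda\ge1$, the number $\lambda-1$ is an eigenvalue exactly when the quadratic form

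$$
C_\lambda(v)=\min_y\Big\{\langle(v\cdot X-y)^2;S>q\rangle+\frac{\lambda y^2}\gamma\Big\}-\lambda\sum_i\frac{v_i^2}{\kappa_i} \tag{10}
$$

is degenerate. The form $C_\lambda/\lambda$ is nonincreasing in $\lambda$ and is negative definite for large $\lambda$. So the state is a hyperbolic *sink* of the amplitude system if $C_1$ is negative definite, and it is linearly unstable if $C_1$ takes a positive value. When $c=0$, sinks are stable for (6), because the directions are conserved.

An unexpressed feature $j$ contributes the decoupled term $(p-1/\kappa_j)v_j^2$ to $C_1$. For the expressed features, put $s_i=r_i^2\sigma_i(X_i)$ and

$$
m_i(q)=\langle Y_i;S>q\rangle,\qquad N_{ij}(q)=\langle Y_iY_j-\delta_{ij}s_i;S>q\rangle . \tag{11}
$$

Appendix B shows that $m_i>0$ for $|q|<\ell$, and that, with $\mathbf 1=(1,\dots,1)$,

$$
N\mathbf 1=q\,m,\qquad m(-q)=m(q),\qquad N(-q)=-N(q). \tag{12}
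$$

Setting $v_i=r_ix_i$ and using (7), the expressed part of $C_1$ becomes

$$
Q(x)=x^TNx-\frac{\gamma(m\cdot x)^2}{1+\gamma p}-\sum_i\frac{r_i|c_i|}{\kappa_i}x_i^2 .
$$

Let $\bar m=m\cdot\mathbf 1=\langle h_+\rangle+qp$, so that $\gamma\bar m=b+q(1+\gamma p)$. For $x=\alpha\mathbf 1+x'$ with $m\cdot x'=0$, identity (12) gives

$$
Q(x)=x'^TNx'-\frac{b\,\bar m}{1+\gamma p}\,\alpha^2-\sum_i\frac{r_i|c_i|}{\kappa_i}x_i^2. \tag{13}
$$

Only the first term can be positive. It describes a transfer of amplitude between features that leaves the mean input to the active cells unchanged. The following lemma controls its sign.

**Lemma 2.** *Assume (A) and (B), let at least two features be expressed, and let $0<q<\ell$. Then there is a vector $x'$ with $m\cdot x'=0$ and $x'^TN(q)x'<0$.*

The proof is in Appendix B.

### D. Selection of Hallucinated Features

**Theorem 1 (half-activity law).** *Assume (3), (A), and (B), and let $c=0$. Every steady state that expresses two or more features and has $p>1/2$ is linearly unstable.*

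*In particular, if all $\kappa_i<2$, then every stable steady state expresses at most one feature. For almost every such gain vector, almost every trajectory converges to a state that expresses at most one feature.*

*Proof.* By (8), we have $-\ell<q<0$. Apply Lemma 2 at $|q|$. By (12) and (13), the resulting vector satisfies $Q(x')=-x'^TN(|q|)x'>0$. The second claim follows from (8). The third is proved in Appendix A. ∎

**Theorem 2 (equal gains).** *Assume (3), (A), and (B). Let $c=0$, $n\ge2$, and $\kappa_1=\dots=\kappa_n=\kappa>1$.*

*(a) If $\kappa<2$, the stable steady states are exactly the pure states.*

*(b) If $\kappa=2$, every $\rho$ with $\gamma\langle(\rho\cdot\xi)_+\rangle=b$ gives a steady state with $q=0$. Every blend of features therefore occurs.*

*(c) If $\kappa>2$, the uniform state and all pure states are linearly unstable. Under (B1), so is every steady state that omits a feature.*

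*(d) Suppose that $n=2$, or that all $f_i$ equal one log-concave density. If $\kappa<2$, almost every trajectory converges to a pure state. If $\kappa>2$, almost every trajectory converges to a state expressing all features, and this state is unique up to the directions of the $\rho_i$.*

*Proof.* The uniform state is unstable because $\kappa p=\kappa>1$. At a pure state, (13) gives $Q<0$. The pure state of feature $i$ is thus a sink if $\kappa_jP_i<1$ for all $j\ne i$, and it is linearly unstable if $\kappa_jP_i>1$ for some $j\ne i$. Together with (9) and Theorem 1, this proves (a) and the first claim of (c). Part (b) holds because $p_i=1/2$ at $q=0$. The remaining claims are proved in Appendix C. ∎

In the notation of [3], the transition occurs at $J_1=2/(\pi\beta)$, whatever the number of features.

The law can also be expressed in terms of inhibition. Freezing $q$ amounts to setting $y=0$ in (10). For $c=0$, the resulting form takes the value $q\bar m$ at $x=\mathbf 1$, and this is positive when $p<1/2$. So, apart from the borderline case $p=1/2$, every stable spontaneous state with two or more features is *inhibition-stabilized* [16]: it would be unstable without the uniform inhibitory feedback.

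### E. Responses to Stimuli

For equal gains $1<\kappa<2$, the $n$ pure sinks persist under any sufficiently weak stimulus. The continued states are stable for (6): the eigenvalues transverse to $e_i$ equal $-|c_i|/r_i<0$ when $c_i\ne0$, and the direction is conserved otherwise. One stimulus then has at least $n$ stable responses, each dominated by a different feature. For two features, higher gain removes this ambiguity.

**Theorem 3 (unique joint response).** *Assume (3) and (A). Let $n=2$ and $\max(\kappa_1,\kappa_2)>2$. For every stimulus $(c_1,c_2)$, there is a single triple $(q^*,r_1^*,r_2^*)$ to which $(q,r_1,r_2)$ converges along every regular trajectory. Each stimulated feature is expressed in the limit, with direction $c_i/|c_i|$.*

The proof is in Appendix D.

For hue and orientation, the spontaneous phase diagram is now explicit. The pure state of a ring has half-width $\theta_i\in(0,\pi)$, where

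$$
\kappa_i=\frac{\pi}{\theta_i-\sin\theta_i\cos\theta_i},\qquad P_i=\frac{\theta_i}\pi .
$$

For $\kappa_1,\kappa_2>1$, the pure hue state is stable if $\kappa_2\theta_1<\pi$, and the pure orientation state is stable if $\kappa_1\theta_2<\pi$. When both inequalities are reversed, (9) and the monotonicity of $\theta_i$ in $\kappa_i$ force both gains above 2. Theorem 3 then gives a unique joint state. The regions of rivalry and coexistence touch at $\kappa_1=\kappa_2=2$.

### F. Roles of the Hypotheses

*The Stein kernel cannot be allowed to increase.* Drop (A) for feature 1. Suppose that $f_1$ is $C^1$ near some $u\in(0,L_1)$ and that $\sigma_1'(u)>0$, as happens for a triangular density. With $F=\sigma_1f_1$, this says that $-F(u)f_1'(u)>uf_1(u)^2$.

Let feature 2 be uniform on a sphere in $\mathbb R^d$, so that $\langle X_2^4\rangle=3d/(d+2)$. Take $r_1=1$ and let $r_2\to0$. Formula (14) below gives, at $q=u$,

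$$
N_{11}\to uF(u),\qquad \frac{N_{12}}{r_2^2}\to uf_1(u),\qquad \frac{N_{22}}{r_2^4}\to-\frac d{d+2}f_1'(u).
$$

Hence $N(u)$ is positive definite for large $d$ and small $r_2$. Now choose $q=-u$, $\kappa_i=1/p_i\in(1,2)$, any $\gamma>0$, and $b=\gamma\langle h_+\rangle+u$. This gives a steady state with $Q<0$, that is, a stable mixture with $p>1/2$.

*Theorem 3 does not extend to three features.* Take two rings and any third feature, with $c=0$ and a common gain $\kappa$ slightly above 2. Consider the steady state with $r_1=r_2$ and $r_3=0$. Its expressed block is negative definite by Lemma 2 and (13). With $u=q/r_1$, which tends to zero as $\kappa\downarrow2$, we have

$$
2(p_1-p)=\Pr(|X_1+X_2|\le u)-\langle\sigma_1;|X_1+X_2|\le u\rangle .
$$

The density $f_1*f_2$ diverges at zero, whereas $(\sigma_1f_1)*f_2$ is bounded. So $p<p_1=1/\kappa$ for small $u$, and the state is stable. This shows that (B1) cannot be omitted from the last claim of Theorem 2(c). The argument uses no shape condition on the third feature. If that feature is also a ring, there are three distinct stable states.

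## IV. Discussion

In this model, the same jointly tuned cells can carry one feature at a time or several together. Just above the Turing threshold, a spontaneous pattern may be a hue or an orientation, but it cannot be both. A stable pattern that is both colored and oriented requires at least half of the cells to be silent. The separate treatment of hue in [3] is thus justified for spontaneous activity at gains below 2. At equal gains above 2, the hue-only state is unstable as soon as the cells have a second preference.

The results assume independent preferences, additive connectivity, instantaneous inhibition, and an infinite population. We have not determined whether Theorem 1 holds for states expressing three or more rings, a case that (B) excludes.

The method also applies to saturating units. Under (A) and (B2), every mixture state of the mean-field Hopfield system

$$
\dot\rho_i=-\rho_i+\kappa_i\langle\xi_i\tanh(\rho\cdot\xi)\rangle
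$$

is linearly unstable, at all gains (Appendix B). This includes uniformly distributed graded patterns, and contrasts with the binary case [6,7].

## Appendix A: Boundedness and Convergence

**Condition (3).** For $a\ge0$, the odd part $a_o(\xi)=[a(\xi)-a(-\xi)]/2$ satisfies $\langle a_o^2\rangle\le\langle a^2\rangle/2$. The coordinates of $\xi$ are odd and orthonormal, so Bessel's inequality gives $\sum_i|\langle\xi_ia\rangle|^2\le\langle a^2\rangle/2$. Hence $\gamma_c\le0$ if all $\kappa_i\le2$.

**Proof of Lemma 1.** We use the standard energy [13]

$$
\mathcal E=\tfrac12\langle a^2\rangle+\tfrac\gamma2\langle a\rangle^2-\tfrac12\sum_i\kappa_i|\langle\xi_ia\rangle|^2-\langle(b+c\cdot\xi)a\rangle .
$$

Equation (1) preserves $a\ge0$, so

$$
\dot{\mathcal E}=\langle(a-h)\dot a\rangle=-\langle\dot a^2\rangle-\langle a(-h)_+\rangle\le-\langle\dot a^2\rangle .
$$

By (3), $\mathcal E\ge\frac12(\gamma-\gamma_c)\langle a\rangle^2-C\langle a\rangle$ for a constant $C$. This bounds $\langle a\rangle$, and therefore $(q,\rho)$. It also makes $(\dot q,\dot\rho)$ square integrable in time. This velocity is uniformly continuous, so it tends to zero. The limit set, which is connected, thus consists of steady states.

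By (6), $\rho_i(t)=[\rho_i(0)+U(t)c_i]/\dot U(t)$, where $U(0)=0$ and $\dot U=\exp\int_0^t(1-\kappa_ip_i)$. This settles the case $c_i=0$. If $c_i\ne0$, regularity gives $|\rho_i(0)+Uc_i|\ge\delta(1+U)$ for some $\delta>0$ and all $U\ge0$. Since $\rho_i$ is bounded, $\dot U\ge\delta'(1+U)$ for some $\delta'>0$. So $U$ grows exponentially, and the direction converges exponentially. ∎

**Almost every trajectory.** Let $c=0$, and suppose that the amplitude system has countably many steady states. By Lemma 1, every trajectory converges.

The center-stable manifold theorem [17, Theorem III.7] confines trajectories that stay near a linearly unstable equilibrium to a $C^1$ manifold of positive codimension. The flow maps are bi-Lipschitz, so the initial conditions converging to such an equilibrium form a null set. Hence almost every trajectory converges to a state that is not linearly unstable. Polar coordinates transfer this conclusion from the amplitude system to (6).

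To finish Theorem 1, fix the set of expressed features. The ratios $r_i/|q|$ solve the equations $p_i=1/\kappa_i$, with $p_i$ evaluated at $q=-1$, and they determine the state. These equations are given by a $C^1$ map between spaces of equal dimension. By Sard's theorem, their solutions are isolated, and hence countable, for almost every gain vector.

## Appendix B: The Negative Eigenvalue

Number the expressed features $1,\dots,k$, and let $g_i$ be the density of $Y_i$. Regard $s_i$ as a function of $Y_i$, and define

$$
F_i(y)=\int_{|y|}^\infty w\,g_i(w)\,dw=s_i(y)g_i(y),\qquad G_i(y)=\int_{|y|}^\infty w\,F_i(w)\,dw .
$$

Then $F_i'=-yg_i$, $G_i'=-yF_i$, and $G_i''=(y^2-s_i)g_i$. Let $R_i$ and $R_{ij}$ be the convolutions of all the $g_l$ other than those indicated. Integrating (11) gives

$$
m_i=(F_i*R_i)(q),\qquad N_{ii}=-(G_i*R_i)'(q),\qquad N_{ij}=-(F_i*F_j*R_{ij})'(q)\quad(i\ne j). \tag{14}
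$$

Equivalently, for all $i$ and $j$,

$$
m_i=\int_{S=q}s_i,\qquad N_{ij}=\int_{S=q}s_iY_j, \tag{15}
$$

where the integrals are taken against $\delta(\sum_l y_l-q)\prod_l g_l(y_l)\,dy$. Thus $m_i>0$ for $|q|<\ell$, and $N\mathbf 1=qm$. The parity statements in (12) follow from (14), because all the functions convolved there are even.

To prove Lemma 2, it suffices to show that $N$ is not positive semidefinite. Indeed, any vector can be written as $x=\alpha\mathbf 1+x'$ with $m\cdot x'=0$, and then

$$
x'^TNx'=x^TNx-\alpha^2q\bar m\le x^TNx .
$$

We use Prékopa's theorem [12]: if $\Phi(x,y)$ is jointly log-concave, then $\int\Phi(x,y)\,dy$ is log-concave in $x$.

### 1. Proof under (B2)

Relabel so that $g_3,\dots,g_k$ are bell-shaped, with measures $\mu_3,\dots,\mu_k$.

*Step 1: a block of $N$ is a Hessian.* For an even function $\phi$ and $z\ge0$, write $\phi^z(y)=\phi(\sqrt{y^2+2z})$. Then

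$$
\partial_zG_i^z=-F_i^z,\qquad \partial_zF_i^z=-g_i^z,\qquad \partial_yG_i^z=-yF_i^z .
$$

Define

$$
W(z_1,z_2)=-(G_1^{z_1}*G_2^{z_2}*R_{12})'(q).
$$

For small $z\ge0$, the function $F_i^z$ depends continuously on $z$ in the supremum norm, and $g_i^z$ does so in $L^1$. The latter holds because $g_i$ is continuous near zero and the substitution has bounded Jacobian away from zero. Hence $W$ is $C^2$ up to $z=0$, and (14) gives

$$
\nabla^2W(0)=\begin{pmatrix}N_{22}&N_{12}\\N_{12}&N_{11}\end{pmatrix}. \tag{16}
$$

*Step 2: $W$ is an integral over triangles.* Let $\chi_w$ be the indicator of $(-w,w)$. Let $\Delta(w,w',y)$ be the indicator of the convex cone $|w-w'|<y<w+w'$, which consists of the side lengths of triangles. Direct computation gives

$$
\chi_w*\chi_{w'}=\int_0^\infty\Delta(w,w',y)\,\chi_y\,dy. \tag{17}
$$

We have $G_i^z=\int_0^\infty wF_i^z(w)\chi_w\,dw$, and $g_j=\int\chi_w\,\mu_j(dw)$ for $j\ge3$. Iterating (17) yields

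$$
W(z)=\int_0^\infty\!\!\int_0^\infty w_1F_1^{z_1}(w_1)\,w_2F_2^{z_2}(w_2)\,K(w_1,w_2)\,dw_1\,dw_2, \tag{18}
$$

where, with $y_k=q$,

$$
K=\int\Delta(w_1,w_2,y_2)\prod_{j=3}^k\Delta(y_{j-1},w_j,y_j)\,\mu_j(dw_j)\;dy_2\cdots dy_{k-1}.
$$

For $k=2$, this means $K=\Delta(w_1,w_2,q)$. The iteration gives (18) for almost every $q>0$. Both sides are continuous in $q$, so it holds for all $q>0$.

Every factor in the integrand of $K$ is log-concave, and a point mass merely fixes a variable. By Prékopa's theorem, $K$ is log-concave.

*Step 3: $W$ is strongly log-concave.* For $i=1,2$, write $F_i^z(w)=\exp[-\Lambda(w^2/2+z)]$. Then $\Lambda'(u)=1/s_i(\sqrt{2u})$. By (A), there are $\lambda_1,\lambda_2>0$ such that

$$
\Lambda(u)=\lambda_1u+\tfrac12\lambda_2u^2+\tilde\Lambda(u),
$$

where $\tilde\Lambda$ is convex and nondecreasing, and equals $+\infty$ for $u\ge\ell_i^2/2$.

After the substitution $u=w^2/2+z$, the last term is convex in $(w,z)$. The Hessian of the first two terms, evaluated on a vector $(v_w,v_z)$, is at least

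$$
\lambda_1v_w^2+\lambda_2(wv_w+v_z)^2 .
$$

On $0\le w\le\ell_i$, this is at least $2\delta v_z^2$ for some $\delta>0$. Therefore $e^{\delta z^2}F_i^z(w)$ is jointly log-concave. Applying Prékopa's theorem to (18), we find that $e^{\delta|z|^2}W(z)$ is log-concave on $z_1,z_2\ge0$.

*Step 4: conclusion.* Suppose first that $W(0)>0$. Letting $z\to0$ gives

$$
\frac{\nabla^2W}{W}-\frac{\nabla W\,\nabla W^T}{W^2}\le-2\delta I\qquad\text{at }z=0.
$$

So the matrix (16) is negative on any nonzero vector orthogonal to $\nabla W(0)$, and $N$ is not positive semidefinite.

Suppose instead that $W(0)=0$. By (18), $0\le W(z)\le W(0)$, so $W\equiv0$ and $N_{11}=0$. If $N$ were positive semidefinite, its first row would vanish. But that row sums to $qm_1>0$. ∎

### 2. Proof under (B1)

Let $E_q$ denote expectation conditional on $S=q$. The matrix $\operatorname{diag}(m)^{-1}N$ has real eigenvalues, with the same signs as those of $N$. One of them is $q$. It is therefore enough to show that its trace is less than $q$. By (15), that trace is

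$$
\sum_i\frac{E_q[s_iY_i]}{E_q[s_i]} .
$$

The density $R_i$ is even, and it is log-concave by Prékopa's theorem. On the support of the conditional law, the mean of $Y_i$ given $|Y_i|=y$ and $S=q$ is

$$
\zeta_i(y)=y\,\frac{1-\omega_i(y)}{1+\omega_i(y)},\qquad \omega_i(y)=\frac{R_i(y+q)}{R_i(y-q)} .
$$

The ratio $\omega_i$ is at most one and is nonincreasing. So $\zeta_i$ is nonnegative and nondecreasing, and it increases strictly wherever it is positive.

Since $s_i$ decreases strictly in $|y|$, Chebyshev's association inequality gives

$$
E_q[s_iY_i]\le E_q[s_i]\,E_q[Y_i],
$$

with strict inequality whenever $E_q[Y_i]>0$. Because $\sum_iE_q[Y_i]=q>0$, the trace is less than $q$. ∎

### 3. Saturating units

Write $\operatorname{sech}^2=\int_0^\infty\chi_q\,\varphi(q)\,dq$, where $\varphi=2\operatorname{sech}^2\tanh$ is positive and log-concave on $(0,\infty)$. At a steady state of the Hopfield system in Sec. IV, identity (4) gives $r_i^2/\kappa_i=\langle s_i\operatorname{sech}^2S\rangle$. The stability form is therefore

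$$
\sum_{i,j}x_ix_j\langle(Y_iY_j-\delta_{ij}s_i)\operatorname{sech}^2S\rangle=-2\int_0^\infty x^TN(q)x\,\varphi(q)\,dq .
$$

In the proof under (B2), replace $K$ by $\int K\varphi\,dq$, which is again log-concave. Now $W(0)>0$, and Step 4 provides a direction in which the stability form is positive.

## Appendix C: Equal Gains

**Completion of Theorem 2(c).** Assume (B1), and consider a steady state expressing at least two features. It has $0<q<\ell$. For each expressed $i$, put $\psi_i(y)=\Pr(|y+S-Y_i|>q)$. For $y>0$,

$$
\psi_i'(y)=R_i(q-y)-R_i(q+y)\ge0,\qquad p-p_i=\tfrac12\langle(1-\sigma_i)\,\psi_i(|Y_i|)\rangle .
$$

By Chebyshev's inequality, $p>p_i$ unless $\psi_i$ is constant on $(0,\ell_i)$. In that case $E_q[Y_i]=0$, and this cannot hold for every $i$. Hence $p>1/\kappa$, and any omitted feature grows.

**Proof of Theorem 2(d).** Let $n=2$. For $\kappa<2$, Lemma 2 and (13) show that mixed steady states are nondegenerate. They are therefore countable, and Appendix A applies. For $\kappa>2$, the claim follows from Appendix D and (9).

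Now let all $f_i$ equal one log-concave density, with Stein kernel $\sigma$ and half-width $L$, and let $\kappa\neq2$. We show that all expressed amplitudes of a steady state are equal. This is a comparison of the type in [11].

Suppose that $r_1$ is the largest amplitude and that $0<r_2<r_1$. The function $\psi(y)=\Pr(|y+S-Y_1-Y_2|>|q|)$ is even and nondecreasing in $|y|$. Exchanging $X_1$ and $X_2$ gives

$$
4\operatorname{sgn}(q)\,(p_1-p_2)=\big\langle[\sigma(X_1)-\sigma(X_2)]\,[\psi(r_1X_1+r_2X_2)-\psi(r_1X_2+r_2X_1)]\big\rangle .
$$

The squares of the two arguments of $\psi$ differ by $(r_1^2-r_2^2)(X_1^2-X_2^2)$, so the integrand is nonpositive. Since $p_1=p_2$, it vanishes almost everywhere. Taking $X_1$ close to $X_2$ shows that $\psi$ is constant on $(0,\ell_1+\ell_2)$.

If only two features are expressed, this contradicts $0<|q|<\ell_1+\ell_2$. Otherwise, $R_{12}(|q|-y)=R_{12}(|q|+y)$ for almost every $y\in(0,\ell_1+\ell_2)$. Since $|q|<\ell$ and $R_{12}$ is even and log-concave, $R_{12}$ must be a positive constant on $[0,|q|+\ell_1+\ell_2)$. But by (17), the flat top of a convolution of even unimodal densities has half-width at most the largest half-width of their supports. Here that is at most $\ell_1$, a contradiction.

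With equal amplitudes, $p_1$ is strictly decreasing in $q/r_1$ on the range $|q|<\ell$. By Sec. III B, each set of expressed features thus carries exactly one steady state, up to directions. Appendix A, Theorem 1, and part (c) complete the proof. ∎

## Appendix D: Uniqueness for Two Features

We call an aligned steady state *interior* if $r_1,r_2>0$, and a *boundary* state otherwise. A boundary state is *invadable* if $\kappa_jp>1$ for some $j$ with $r_j=0$. Since $r_j=0$ forces $c_j=0$, we have $\dot r_j=(\kappa_jp_j-1)r_j$. No regular trajectory can therefore converge to an invadable state.

**A connectedness argument.** The pairs $(q,\rho)$ produced by activities $a\ge0$ form a convex, forward-invariant set. Every steady state lies in its interior. To see this, perturb $a$ on a set of positive measure where it is bounded away from zero; the constant function and the coordinates of $\xi$ are linearly independent on that set.

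Let $\Omega$ be the part of this convex set where $\rho_i=r_ie_i$ with all $r_i>0$. It is connected, and it meets the basin of every aligned sink. Basins are open and disjoint. So if every trajectory in $\Omega$ converges to a sink, there is exactly one aligned sink.

**Interior states.** By (7), $\kappa_ip_i\le1$ for both features. One gain exceeds 2, so the corresponding $p_i$ is less than $1/2$, and $0<q<\ell$. The space $m^\perp$ is one-dimensional. By Lemma 2 and (13), $Q$ is negative definite. Every interior state is thus a sink.

**Boundary states.** There are finitely many, and at most one is not invadable. We check this in three cases.

- If both stimuli are nonzero, there are no boundary states.
- If exactly one stimulus is nonzero, the boundary states are the aligned states of the one-feature model. By (13), each is a sink of that model. Lemma 1 and the connectedness argument show that there is exactly one.
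- If $c=0$, label the features so that $\kappa_1\ge\kappa_2$, and hence $\kappa_1>2$. The uniform state is invadable. So is the pure state of feature 2, if it exists: either $\kappa_2\le2$ and $P_2\ge1/2$, or $\kappa_2>2$ and $\kappa_1P_2\ge\kappa_2P_2>1$ by (9). Only the pure state of feature 1 remains.

**Conclusion.** The aligned steady states are countable. By Lemma 1, every regular trajectory converges either to an interior state or to the non-invadable boundary state. It remains to show that there is only one such state in total.

Suppose that the non-invadable boundary state is absent, or that it satisfies $\kappa_jp<1$. Then all the possible limits are sinks, and the connectedness argument gives uniqueness.

Suppose instead that it satisfies $\kappa_jp=1$, where $r_j=0$. Decrease $\kappa_j$ slightly. This preserves the hypotheses, leaves the boundary state unchanged, and makes it a sink. By the previous case, the perturbed system has no interior state. Any interior state of the original system would be hyperbolic and would have persisted, so the original system has none either. This proves Theorem 3. ∎
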